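\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\VB}{\widetilde\Pi}
\newcommand{\F}{\mathcal F}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\e}{\bm e}
\newcommand{\Ts}{T_{\rm size}}
\newcommand{\Te}{T_{\rm est}}
\newcommand{\Tp}{T_{\rm pred}}

\title{\bf The Diverging Factor in Variational Spike-and-Slab Contraction Rates: A Poisson Limit and Sharp Tail Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

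\begin{document}
\maketitle

\begin{abstract}
In linear regression with $s$ relevant groups among $G$, contraction theorems for mean-field spike-and-slab approximations multiply the squared radius $s\log G/n$ of the exact posterior by a factor $\rho_n\to\infty$. We determine when this factor can be dropped. For Bernoulli and Beta-Binomial complexity priors with a fixed Gaussian, multi-Laplacian or $t$ slab, we construct signals and clustered Gaussian designs, with sparse eigenvalues bounded away from zero, on which the global variational optimum draws an asymptotically Poisson number of groups per cluster. Its prediction loss then has an unbounded limit law. Every constant multiple of the radius therefore misses non-vanishing variational mass, whereas a large multiple misses at most $2G^{-s}$ of the exact posterior. The construction allows any $s=o(n/\log G)$ with $s\le G^{1-\alpha}$ and any common group size of order at most $\log G/\log n$. Conversely, for generic complexity priors with normal scale-mixture slabs and under a sparse eigenvalue condition, we show that $\rho_ns\to\infty$, with $\rho_n$ above a constant, suffices for estimation and model size. The example shows that $\rho_ns\to\infty$ is also necessary. For the priors of the example, our upper and lower tail bounds match up to constants in the exponent over a wide range of radii. The sharp variational rate for the noise variance is $n^{-1/2}+s\log G/n$.
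\end{abstract}

\section{Introduction}
Explanatory variables often come in groups, only a few of which affect the response \citep{YL}. A spike-and-slab prior \citep{MB} expresses this by setting each group of coefficients to zero with high probability. With $s$ relevant groups among $G$, none of them too large, the posterior contracts at the rate $\epsilon_n=\sqrt{s\log G/n}$ \citep{CSV,NJG}. The concentration is very strong: the mass beyond a constant multiple of $\epsilon_n$ is exponentially small in $s\log G$.

Because this posterior is expensive to compute, it is commonly replaced by a mean-field variational Bayes (VB) approximation \citep{CS}. \citet{RS} proved that the approximation contracts at the rate $\rho_n^{1/2}\epsilon_n$ for any $\rho_n\to\infty$, and \citet{KREF} did the same for groups. \citet{LGL} treated a generic class of group priors, placed the unknown noise variance inside the variational family, and introduced a parameter-expanded family for scale-mixture slabs. Their Theorem 4.2 gives the rate $\rho_n^{1/2}\epsilon_n$ for both the coefficients and the variance, provided that $\rho_n\gg\max\{s\epsilon_n,1\}$. They conjectured that the requirement $\rho_n\gg s\epsilon_n$ is an artifact of the proof.

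The other requirement, $\rho_n\to\infty$, also looks like an artifact. It comes from Markov's inequality, as in the general theory of variational posteriors \citep{AR,YPB,ZG}. The recent bound of \citet{HZZ} for sparse regression is of the same type: with known variance, the mass beyond the radius $\rho^{1/2}\epsilon_n$ is $O(1/\rho)$. In regular latent variable models, \citet{HY} and \citet{YY} replaced such polynomial bounds by sub-Gaussian ones, and \citet{HY} suggested an extension to infinite-dimensional models. Experience points in the same direction. Mean-field approximations are usually too concentrated, and among highly correlated variables they tend to commit to a single one \citep{CS,WSCS}. We know of no earlier lower bound on $\rho_n$.

In this paper we show that the factor is real. We construct a design with $s$ clusters of correlated groups on which the global variational optimum does not commit. It gives tiny inclusion probabilities to many members of a cluster, so that the number selected is asymptotically Poisson. For $s=1$, the VB posterior gives the empty model a limiting probability above $0.6$, although its exact posterior probability is at most $G^{-c}$. For $s\to\infty$, the Poisson fluctuations add up along a common factor of the design, and the normalized prediction loss converges to a shifted multiple of a $\chi^2_1$ variable.

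We then show that nothing worse can happen when the slab is a normal scale mixture, the prior odds of adding a group are at least a negative power of $G$, and a sparse eigenvalue condition holds. For $\rho$ above a constant, with $\rho\le n$ and $\log\rho=o(\log G)$, the worst-case VB mass beyond the radius $\rho^{1/2}\epsilon_n$ is
\[
\exp\{-\Theta(s\rho\log\rho)\}\ \text{ for estimation},\qquad
\exp\big\{-\Theta\big(\sqrt{s\rho}\,\log(1+\sqrt{\rho/s})\big)\big\}\ \text{ for prediction}.
\]
Neither exponent contains $\log G$. The first tail vanishes exactly when $\rho_ns\to\infty$, and the second exactly when $\rho_n\to\infty$. These two conditions remain sufficient for the generic model selection priors of \citet{LGL}, so in our setting their requirement $\rho_n\gg s\epsilon_n$ can indeed be removed. Their rate for the variance improves to $n^{-1/2}+\epsilon_n^2$, and the example shows that it improves no further.

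Section \ref{sec:prior} describes the model and the priors, and Section \ref{sec:vb} the variational families. Section \ref{sec:theory} states the upper bounds, the example and the lower bounds. Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{The Model and the Spike-and-Slab Priors}\label{sec:prior}
We observe $Y=\sum_{j=1}^GX_j\theta_j^\star+\varepsilon$ with $\varepsilon\sim N(0,\sigma_\star^2I_n)$, where $X_j$ is $n\times p_j$ and every column has norm $\sqrt n$. The variance $\sigma_\star^2$ is fixed and unknown. We choose units in which $\sigma_\star=1$. Let $S_\star$ be the set of nonzero groups, and write
\[
s=|S_\star|\ge1,\qquad L=\log G,\qquad \epsilon_n^2=sL/n,\qquad p_{\max}=\max_jp_j .
\]
\begin{assumption}\label{a:conf}
$G\ge n$, $sL=o(n)$, and $p_{\max}\log n\le A_0L$ for a constant $A_0$.
\end{assumption}

The prior $\Pi$ draws $\sigma^2\sim g$ and $S\sim\pi$. It then draws $\theta_j$ from a slab density for $j\in S$ and sets $\theta_j=0$ otherwise. Each slab is a normal scale mixture: $\theta_j\mid\alpha_j^2\sim N(0,\alpha_j^{-2}I_{p_j})$ with $\alpha_j^2\sim\tilde h_j$. We write its density as $h_j(\|\theta_j\|)$. The function $h_j$ is decreasing, and $\kappa\mapsto\log h_j(\sqrt\kappa)$ is convex because it is the logarithm of a Laplace transform.

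\begin{assumption}\label{a:prior} For positive constants $A_1,A_2,A_3$:
\begin{enumerate}[(a)]
\item $g$ is a fixed continuous and positive density on $(0,\infty)$;
\item $\pi(S_\star)\ge G^{-A_1s}$, and $\pi(|S|>t)\le G^{-A_2t}$ for all $t\ge1$;
\item $h_j(x_n)\ge G^{-A_3}$ for all $j$, where $x_n=\max_j\|\theta^\star_j\|+\epsilon_n$.
\end{enumerate}
\end{assumption}
Up to constants, these are the conditions of \citet{LGL} specialized to scale mixtures. We do not use their log-Lipschitz condition on the slab. One of our theorems needs the following in addition.
\begin{assumption}\label{a:odds}
For a constant $A_4$, $\pi(S\cup\{j\})\ge G^{-A_4}\pi(S)>0$ for all $S$ and all $j\notin S$.
\end{assumption}

Fix $u>1$. The \emph{Bernoulli prior} includes each group independently with probability $G^{-u}$. The \emph{Beta-Binomial prior} draws this probability from $\mathrm{Beta}(1,G^u)$. For the latter, $\pi(\emptyset)=G^u/(G^u+G)$, and adding a group to a model of size $k$ multiplies $\pi$ by $(k+1)/(G^u+G-k-1)$. Hence
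\begin{equation}\label{eq:bb}
2^{-k-1}k!\,G^{-uk}\le\pi(S)\le k!\,G^{-uk},\qquad k=|S|.
\end{equation}
Both priors satisfy Assumptions \ref{a:prior}(b) and \ref{a:odds}.

\section{Variational Approximations}\label{sec:vb}
\subsection{The two mean-field families}
In the \emph{plain family}, $\sigma^2,\theta_1,\ldots,\theta_G$ are independent, with
\[
\theta_j\sim\gamma_jN(\mu_j,\Sigma_j)+(1-\gamma_j)\delta_0,\qquad
\sigma^2\sim q_v(\sigma^2)\propto\sigma^{-n}e^{-v/(2\sigma^2)}g(\sigma^2).
\]
Let $z_j$ be the indicator of $j\in S$. The \emph{expanded family} of \citet{LGL} also contains $\alpha_j^2$, independent of $\theta_j$ given $z_j$. Its law is $\tilde h_j$ if $z_j=0$, and is proportional to $\alpha_j^{p_j}e^{-\kappa_j\alpha_j^2/2}\tilde h_j$ if $z_j=1$.

Throughout, the VB posterior $\VB$ is any global minimizer of $\KL(Q\|\Pi(\cdot\mid X,Y))$ over the expanded family, or over the plain family when the slabs are log-concave. Hyper-parameters are not estimated. All statements about $\theta$ and $S$ also hold when the variance is known, that is, when $g$ is a point mass at $1$.

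\subsection{The objective function}
Let $\LR=N(Y;X\theta,\sigma^2I)/N(Y;X\theta^\star,I)$. Up to an additive constant, the objective is
\[
\F(Q)=\KL(Q\|\Pi)-\E_Q\log\LR .
\]
By the Gibbs variational principle, the optimal values of $v$ and $\kappa_j$ are $v(Q)=\E_Q\|Y-X\theta\|^2$ and $\|\mu_j\|^2+\tr\Sigma_j$. Let $Q_S$ be the law of $S$ under $Q$, and put $v_0=\|\varepsilon\|^2$. With these optimal values,
\begin{equation}\label{eq:F}
\begin{gathered}
\F(Q)=\KL(Q_S\|\pi)+\sum_j\gamma_jD_j(\mu_j,\Sigma_j)+\Psi(v(Q)),\\
\Psi(v)=-\log\int\sigma^{-n}e^{-v/(2\sigma^2)}g(\sigma^2)\,d\sigma^2-\frac{v_0}2 ,
\end{gathered}
\end{equation}
where $D_j\ge0$ is the divergence between the variational slab and the prior slab:
\begin{equation}\label{eq:D}
D_j(\mu,\Sigma)=-\tfrac12\log|2\pi e\Sigma|-
\begin{cases}\E_{N(\mu,\Sigma)}\log h_j(\|\theta_j\|)&\text{(plain)},\\[2pt]
\log h_j\big(\sqrt{\|\mu\|^2+\tr\Sigma}\big)&\text{(expanded)}.\end{cases}
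\end{equation}
By Jensen's inequality, the plain value is at most the expanded one. The second formula is an instance of the known equivalence between scale-mixture and convex variational bounds \citep{PWKR}. For known variance, $\Psi(v)=(v-v_0)/2$.

\section{Theoretical Results}\label{sec:theory}
We study the three tail probabilities
\begin{gather*}
\Ts(\rho)=\VB(|S\setminus S_\star|>\rho s),\qquad
\Te(\rho)=\VB(\|\theta-\theta^\star\|^2>\rho\epsilon_n^2),\\
\Tp(\rho)=\VB(\|X(\theta-\theta^\star)\|^2>\rho n\epsilon_n^2),
\end{gather*}
and write $\psi_s(\rho)=\sqrt{s\rho}\,\log(1+\sqrt{\rho/s})$. This function increases with $s$, and is of order $\rho$ when $\rho\le s$. The positive constants $c,C,\rho_0$ may depend on the quantities held fixed, but never on $n$ or $\rho$.

\subsection{Upper bounds}
\begin{assumption}\label{a:design}
For constants $K\ge1$ and $\phi>0$, we have $\|X\delta\|^2\ge\phi n\|\delta\|^2$ whenever $\delta$ has at most $Ks$ nonzero groups outside $S_\star$.
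\end{assumption}
This is a form of the united eigenvalue condition of \citet{JS} and \citet{LGL}, with no exception made for rank-deficient models. We need it at a constant multiple of $s$, whereas the VB theorem of \citet{LGL} needs it at order $\rho_ns$.

\begin{theorem}[Generic priors]\label{t:generic}
Suppose that Assumptions \ref{a:conf}, \ref{a:prior} and \ref{a:design} hold, with $K$ large enough in terms of $A_0,\ldots,A_3$. With probability tending to one, for all $\rho\ge\rho_0$,
\[
\Ts(\rho)\le e^{-(s\rho\log\rho)/2},\qquad \Te(\rho)\le C\min\{\rho^{-1},s^{-1/2}\},\qquad \Tp(\rho)\le C/\rho ,
\]
while the exact posterior gives each of the three events mass at most $2G^{-s}$. Moreover, for any $M_n\to\infty$,
\[
\VB\big(|\sigma^2-\sigma_\star^2|>M_nn^{-1/2}+C\epsilon_n^2\big)\to0\quad\text{in probability}.
\]
\end{theorem}

\begin{theorem}[Exponential tails]\label{t:exp}
Suppose in addition that Assumption \ref{a:odds} holds. With probability tending to one, for all $\rho_0\le\rho\le n$,
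\[
\Te(\rho)\le e^{-cs\rho\log\rho},\qquad \Tp(\rho)\le e^{-c\psi_s(\rho)} .
\]
\end{theorem}

\begin{remark}
The bounds of order $1/\rho$ come from comparing $\VB$ with an oracle distribution (Lemma \ref{l:risk}). This argument is known \citep{AR,ZG}, and \citet{HZZ} give a version for single variables and known variance. The sharper bounds on $\Te$ and $\Tp$ need more. They show that the optimum cannot hesitate much over groups with large coefficients.
\end{remark}

\subsection{A design with a Poisson limit}
\begin{example}\label{ex}
Let Assumption \ref{a:conf} hold, let all groups have size $d$, and let $s\le G^{1-\alpha}$ for a fixed $\alpha>0$.

\emph{Prior.} Take the Bernoulli or the Beta-Binomial prior, and put $\Lambda_\pi=uL$ or $\Lambda_\pi=uL-\log s$, respectively. Let the slab $h$ be Gaussian, multi-Laplacian or multivariate $t$, with fixed scale and degrees of freedom. Define
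\[
\Lambda=\Lambda_\pi+\frac d2\log n-\log h(0),\qquad \omega=\frac{\log(G/s)}{\Lambda}.
\]
The three slabs satisfy $(Cd)^{-d/2}\le h(0)\le(Cd)^{d/2}$ and $h(0)\le e^{Cd}h(1)$. Hence $\Lambda_\pi\le\Lambda\le CL$, and $\omega_0\le\omega\le1/u$ for large $n$ and a constant $\omega_0>0$. Fix $\lambda\in(0,\omega_0/2]$.

\emph{Design.} Fix a sufficiently small $r>0$ and any $\eta\in(0,r^3]$, and put $r_1=1-r-\eta$. Split the groups into clusters $\mathcal C_1,\ldots,\mathcal C_s$ whose sizes differ by at most one. For $j\in\mathcal C_k$, let
\[
\widetilde X_j=\sqrt r\,U_0+\sqrt{r_1}\,U_k+\sqrt\eta\,Z_j ,
\]
where the $U_k$ and $Z_j$ are standard Gaussian $n\times d$ matrices, independent of each other and of $\varepsilon$. Rescale the columns to norm $\sqrt n$ to obtain $X$. The correlation between corresponding columns of two groups is thus $1-\eta$ within a cluster and $r$ between clusters.

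\emph{Signal.} Let $S_\star$ contain one group from each cluster, and let $\e=(1,0,\ldots,0)^\top\in\mathbb R^d$. For $j\in S_\star$, set
\[
\theta_j^\star=(\lambda+t_s)\vartheta\,\e,\qquad
\vartheta^2=\frac{2(1-\omega)\Lambda}{(1-\eta)n}\asymp\frac Ln,\qquad t_s=\frac{1-\eta}{rs+r_1}.
\]
\end{example}

The priors satisfy Assumptions \ref{a:prior} and \ref{a:odds}. By \eqref{eq:dev} below, the design satisfies Assumption \ref{a:design} with probability tending to one, with $\phi=\eta/4$ and with $Ks$ as large as $cn/L$. Theorems \ref{t:generic} and \ref{t:exp} therefore apply. In what follows, $\Rightarrow$ means that the law under $\VB$ converges weakly, in probability over $(X,Y)$.

\begin{theorem}[Poisson limit]\label{t:poisson}
In Example \ref{ex}, let $N_k=|S\cap\mathcal C_k|$. Then
\begin{gather*}
\frac1s\sum_{k=1}^sd_{\rm TV}\big(\VB(N_k\in\cdot),\mathrm{Poisson}(\lambda)\big)=o_P(1),\\
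\E_{\VB}\sum_{j\in S}\|\theta_j-\vartheta\e\|^2=o_P(s\vartheta^2),\qquad \E_{\VB}|S\cap S_\star|=o_P(s).
\end{gather*}
\begin{enumerate}[(a)]
\item Let $s$ be fixed, and let $P_1,\ldots,P_s$ be independent $\mathrm{Poisson}(\lambda)$ variables. Then
\begin{align*}
\|\theta-\theta^\star\|^2/\vartheta^2&\Rightarrow\mathcal L:=s(\lambda+t_s)^2+\textstyle\sum_kP_k,\\
\|X(\theta-\theta^\star)\|^2/(n\vartheta^2)&\Rightarrow r\big\{\textstyle\sum_k(P_k-\lambda-t_s)\big\}^2+r_1\sum_k(P_k-\lambda-t_s)^2+\eta\mathcal L .
\end{align*}
Also $\VB(S=\emptyset)\to e^{-\lambda s}$ in probability, whereas $\Pi(S=\emptyset\mid X,Y)\le G^{-c}$ with probability tending to one.
\item Let $s\to\infty$. Then
\[
\frac{\|\theta-\theta^\star\|^2}{s\vartheta^2}\Rightarrow\lambda+\lambda^2,\qquad
\frac{\|X(\theta-\theta^\star)\|^2}{sn\vartheta^2}\Rightarrow\lambda\big(1-r+\eta\lambda+r\chi_1^2\big).
\]
\end{enumerate}
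\end{theorem}

\begin{remark}
A product measure cannot say that exactly one unspecified member of a cluster is active. It can commit to one member at the cost $\Lambda$. Alternatively, it can spread its mass and recover entropy up to $\log(G/s)$ per expected inclusion, at the price of a Poisson count. The signal is chosen so that spreading is cheaper. Among small inclusion probabilities, noise and entropy are balanced as in the high-temperature phase of the random energy model \citep{De}. The main work is to exclude every other configuration of the nonconvex objective (Lemma \ref{l:cluster}).
\end{remark}

\subsection{Lower bounds}
\begin{theorem}[Sharpness]\label{t:lower}
In Example \ref{ex}, let $\rho_n\ge2$ be any deterministic sequence with $\log\rho_n=o(L)$. With probability tending to one,
\[
\min\{\Ts(\rho_n),\Te(\rho_n)\}\ge e^{-Cs\rho_n\log\rho_n},\qquad \Tp(\rho_n)\ge e^{-C\psi_s(\rho_n)} .
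\]
Moreover, $\VB(|\sigma^2-\sigma_\star^2|\le\delta_n)\to0$ in probability for every $\delta_n=o(n^{-1/2}+\epsilon_n^2)$.
\end{theorem}

Combining Theorem \ref{t:generic} with the case of constant $\rho_n$ in Theorem \ref{t:lower} gives the following.

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{t:generic}, let $\rho_n\ge\rho_0$. Then $\Ts(\rho_n)$ and $\Te(\rho_n)$ tend to zero in probability if $\rho_ns\to\infty$, and $\Tp(\rho_n)$ does so if $\rho_n\to\infty$. In Example \ref{ex}, each of these conditions is also necessary.
\end{corollary}

In particular, $\rho_n$ cannot be replaced by a constant in Theorem 4.2 of \citet{LGL}, which allows bounded $s$. With $d=1$, a Laplace slab, known variance and $s=O(\sqrt{nL})$, the example also meets the hypotheses of Theorem 1 of \citet{RS}. Their prediction bound therefore needs $\rho_n\to\infty$ even when $s\to\infty$.

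\begin{remark}
The Gaussian form of the variational slabs is not the cause. With a Gaussian prior slab, the optimal factor for $\theta_j$ given the other factors is a spike plus a Gaussian. The lower bounds then apply to the best approximation among \emph{all} product measures. Nor is exact optimization needed: the proofs of the statements about $\theta$ and $S$ in Theorems \ref{t:poisson} and \ref{t:lower} apply to any $Q$ in the family with $\F(Q)\le\F(\VB)+o_P(sL)$.
\end{remark}

\begin{remark}
A smaller family concentrates better. Consider the minimizer subject to $\gamma_j\in\{0,1\}$, under the conditions of Theorem \ref{t:generic}. Lemmas \ref{l:risk} and \ref{l:coord}(a) apply to it and give $\E\|X(\theta-\E\theta)\|^2\le Csp_{\max}=o(sL)$. Its three tails therefore vanish at a constant $\rho$. Allowing fractional $\gamma_j$ lowers the KL divergence but destroys this property.
\end{remark}

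\section{Conclusion}\label{sec:concl}
Under our conditions, the exact posterior and its mean-field approximation have the same contraction rate but different tails. The variational tails are at worst of Poisson type, and the worst case occurs on a Gaussian design with sparse eigenvalues bounded away from zero. This determines the admissible factors $\rho_n$ for model size, estimation and prediction, as well as the rate for the noise variance.

Some questions remain. The within-cluster correlation in the example is a constant close to one, and we have not determined the full range of correlations that gives a Poisson limit. Without Assumption \ref{a:odds}, we know when the tails vanish but not their exact order. We have not treated the larger groups and the approximation bias that arise in additive models.

\appendix
\section{Proofs}
Throughout, $n$ is large, $\bar\theta=\E_Q\theta$, and $P_S$ is the projection onto the span of the groups in $S$.

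\subsection{Preliminary lemmas}
Let $\mathcal E$ be the event on which
\begin{equation}\label{eq:E}
|v_0-n|\le\sqrt{nL},\qquad \|P_S\varepsilon\|^2\le C|S|L\ \text{ for all }S,\qquad \int\LR\cdot G^{A_2|S|/2}\,d\Pi\le G^{A_2}.
\end{equation}
Its probability tends to one, uniformly in $X$. The first bound follows from Chebyshev's inequality. The second follows from $\P(\chi^2_k>2k+3x)\le e^{-x}$ with $x=2|S|L$ and a union bound. The third follows from Markov's inequality, since $\LR$ has mean one and $\E_\Pi G^{A_2|S|/2}\le2G^{A_2/2}$. We work on $\mathcal E$ from now on.

\begin{lemma}\label{l:var}
\begin{enumerate}[(a)]
\item For all $v>0$, $\Psi(v)\ge\frac n2\log(v/v_0)-L$. Likewise, $-\log\LR\ge\frac n2\log(\|Y-X\theta\|^2/v_0)-L$.
\item If $v/n\in[1/2,2]$, then $q_v\le C\sqrt n\,g$ and $\E_{q_v}\{v/(n\sigma^2)-1\}^2\le C/n$.
\item $\Psi(v_0)\le L$, and $\Psi'(v)=\frac12\E_{q_v}\sigma^{-2}\to\frac12$ whenever $v/n\to1$.
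\end{enumerate}
Parts (a) and (c) also hold for known variance.
\end{lemma}
\begin{proof}
Let $I(x)=x-1-\log x$ and $x=v/(n\sigma^2)$. Then
\[
\sigma^{-n}e^{-v/(2\sigma^2)+v_0/2}=(v/v_0)^{-n/2}e^{nI(v_0/n)/2}e^{-nI(x)/2}.
\]
Since $I\ge0$ and $nI(v_0/n)/2\le L$, part (a) follows. Now let $v/n\in[1/2,2]$. On $x\in[1/2,2]$, the density $g$ is bounded above and below, and $I(x)\asymp(x-1)^2$. Elsewhere, $(x-1)^2e^{-nI(x)/2}\le Ce^{-cn}$. Therefore $\int e^{-nI(x)/2}g\ge cn^{-1/2}$ and $\int(x-1)^2e^{-nI(x)/2}g\le Cn^{-3/2}$, which gives (b) and (c).
\end{proof}

\begin{lemma}\label{l:slab}
For every constant $B>0$, $D_j(\mu,n^{-2}I)\le C_BL$ whenever $\|\mu\|\le Bx_n$.
\end{lemma}
\begin{proof}
Put $\ell(\kappa)=\log h_j(\sqrt\kappa)$. Since $x_n^2\ge1/n$ and $p_j\le n$, formula \eqref{eq:D} gives $D_j\le p_j\log n-\ell((B+1)^2x_n^2)$. Maximizing a normal density over its scale gives $\ell(\kappa)\le\frac{p_j}2\log(p_j/\kappa)$, so $\ell(x_n^2/2)\le CL$. Also $\ell(x_n^2)\ge-A_3L$. By convexity, $\ell((B+1)^2x_n^2)\ge-C_BL$.
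\end{proof}

\begin{lemma}\label{l:risk}
Under the conditions of Theorem \ref{t:generic}, $\F(\VB)\le B_0sL$ for a constant $B_0$ that depends only on $A_0,\ldots,A_3$. Every $Q$ in the family with $\F(Q)\le(B_0+1)sL$ satisfies
\[
L\,\E_Q|S|+|v(Q)-v_0|+\E_Q\|X(\theta-\theta^\star)\|^2+n\E_Q\|\theta-\theta^\star\|^2\le CsL .
\]
\end{lemma}
\begin{proof}
Let $Q_0$ have $\gamma_j=1\{j\in S_\star\}$, $\mu_j=\theta_j^\star$ and $\Sigma_j=n^{-2}I$. Then $0\le v(Q_0)-v_0\le s$. By \eqref{eq:F} and Lemmas \ref{l:var} and \ref{l:slab}, $\F(\VB)\le\F(Q_0)\le B_0sL$.

Apply the inequality $\E_Qf\le\KL(Q\|\Pi)+\log\E_\Pi e^f$ to $f=\log\LR+A_2L|S|/2$. With \eqref{eq:E}, it gives $\E_Q|S|\le2(B_0+1)s/A_2+2$, which is at most $Ks/4$ for large $K$. Next, $2|\varepsilon^\top X(\theta-\theta^\star)|\le\frac12\|X(\theta-\theta^\star)\|^2+2\|P_{S\cup S_\star}\varepsilon\|^2$, so
\begin{equation}\label{eq:basic}
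\|Y-X\theta\|^2-v_0\ge\tfrac12\|X(\theta-\theta^\star)\|^2-CL(|S|+s).
\end{equation}
Since $\Psi(v(Q))\le\F(Q)$, Lemma \ref{l:var}(a) gives $v(Q)\le v_0+CsL$. Taking expectations in \eqref{eq:basic} then bounds both $|v(Q)-v_0|$ and $\mathcal R=\E_Q\|X(\theta-\theta^\star)\|^2$ by $CsL$.

By independence,
\begin{equation}\label{eq:bv}
\mathcal R=\|X(\bar\theta-\theta^\star)\|^2+\sum_j\E_Q\|X_j(\theta_j-\bar\theta_j)\|^2 ,
\end{equation}
so $\phi n\E_Q\|\theta-\bar\theta\|^2\le\mathcal R$. By Markov's inequality, some $\theta$ satisfies all three of $|S|\le Ks$, $\|X(\theta-\theta^\star)\|^2\le4\mathcal R$ and $\phi n\|\theta-\bar\theta\|^2\le4\mathcal R$. Assumption \ref{a:design} and the triangle inequality give $\phi n\|\bar\theta-\theta^\star\|^2\le16\mathcal R$, which completes the proof.
\end{proof}

\begin{lemma}\label{l:coord}
Under the conditions of Theorem \ref{t:generic}, the parameters of $\VB$ have the following properties, where $J_j=\|X_j\mu_j\|^2/L$.
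\begin{enumerate}[(a)]
\item If $\gamma_j>0$, then $\tr(X_j^\top X_j\Sigma_j)\le2p_j$.
\item Under Assumption \ref{a:odds}, $1-\gamma_j\le e^{-J_jL/16}$ whenever $J_j$ exceeds a constant $J_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix all factors except the $j$th. Let $\tilde\sigma^{-2}=\E_{\VB}\sigma^{-2}$, which lies in $[1/2,2]$ by Lemmas \ref{l:var} and \ref{l:risk}. Let $\hat\mu_j=\bar\theta_j+(X_j^\top X_j)^{-1}X_j^\top(Y-X\bar\theta)$. The objective depends on $(\mu_j,\Sigma_j)$ only through $-\gamma_j\mathcal U_j(\mu_j,\Sigma_j)$, where
\[
\mathcal U_j(\mu,\Sigma)=\frac{\|X_j\hat\mu_j\|^2-\|X_j(\mu-\hat\mu_j)\|^2-\tr(X_j^\top X_j\Sigma)}{2\tilde\sigma^2}-D_j(\mu,\Sigma).
\]
Thus $(\mu_j,\Sigma_j)$ maximizes $\mathcal U_j$ if $\gamma_j>0$.

(a) Replacing $\Sigma_j$ by $t\Sigma_j$ with $t<1$ does not decrease the $\log h_j$ term in \eqref{eq:D}. In the expanded family this holds because $h_j$ is decreasing. In the plain family it holds because the term is a concave and even function of $\sqrt t$. Optimality therefore gives
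\[
(1-t)\tr(X_j^\top X_j\Sigma_j)/(2\tilde\sigma^2)+(p_j/2)\log t\le0 .
\]
Divide by $1-t$ and let $t\uparrow1$.

(b) Optimality in $\gamma_j$ gives
\[
\operatorname{logit}\gamma_j=\E_{\VB}\log\frac{\pi(S\cup\{j\})}{\pi(S\setminus\{j\})}+\max\mathcal U_j\ge\max\mathcal U_j-A_4L .
\]
By Lemma \ref{l:risk} and \eqref{eq:E}, $\|\hat\mu_j-\theta_j^\star\|\le C\epsilon_n$. Lemma \ref{l:slab} then yields
\[
\max\mathcal U_j\ge\mathcal U_j(\hat\mu_j,n^{-2}I)\ge\|X_j\hat\mu_j\|^2/(2\tilde\sigma^2)-CL.
\]
Since $D_j\ge0$, this forces $\|X_j(\mu_j-\hat\mu_j)\|^2\le CL$. Hence $\|X_j\hat\mu_j\|^2\ge J_jL/2-CL$, and $\operatorname{logit}\gamma_j\ge J_jL/8-CL$.
\end{proof}

For the next two proofs, put $W_j=\|X_j(\theta_j-\bar\theta_j)\|^2/L$ and $A_j=(z_j-\gamma_j)^2J_j$. Let $\Xi_j$ be $L^{-1}$ times the squared norm of the $N(0,X_j\Sigma_jX_j^\top)$ part of $X_j\theta_j$, which is independent of $z_j$. Then
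\begin{equation}\label{eq:W}
W_j\le2A_j+2z_j\Xi_j,\qquad \E W_j=\E A_j+\gamma_j\E\Xi_j,\qquad \sum_j\E W_j\le Cs,
\end{equation}
where the last bound follows from \eqref{eq:bv}. By Lemma \ref{l:coord}(a), $\E\Xi_j\le2A_0/\log n$ when $\gamma_j>0$. A centered Gaussian quadratic form satisfies $\E e^{x\Xi_j}\le(1-2x\E\Xi_j)^{-1/2}$ for $0\le 2x\E\Xi_j<1$. Therefore
\begin{equation}\label{eq:Xi}
\E e^{(1+2t)\Xi_j}\le C\qquad\text{for }0\le t\le c\log n .
\end{equation}

\subsection{Proof of Theorem \ref{t:generic}}
\emph{Consequences of Lemma \ref{l:risk}.} The bounds $C/\rho$ follow from Markov's inequality. Since $|S|$ is a sum of independent indicators with mean at most $Cs$, Chernoff's bound gives $\Ts(\rho)\le(eC/\rho)^{\rho s}$. We also have $v(\VB)/n=1+O_P(n^{-1/2})+O(\epsilon_n^2)$, so Lemma \ref{l:var}(b) gives the statement about $\sigma^2$.

\emph{The bound $Cs^{-1/2}$.} Let $\mathcal J=\{j:\gamma_j>0,\ J_j>\sqrt s\}$. By \eqref{eq:W}, $\sum_{\mathcal J}\gamma_j(1-\gamma_j)\le C\sqrt s$. With $x=\min\{\gamma_j,1-\gamma_j\}$, the entropy of $z_j$ is at most $x\log(e/x)\le xL+1/G$. Hence $z_{\mathcal J}$ has entropy $\mathrm{Ent}(z_{\mathcal J})\le C\sqrt sL$.

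Each conditional law $Q'=\VB(\cdot\mid z_{\mathcal J})$ belongs to the family, so $\F(Q')\ge\F(\VB)$. These laws are mutually singular, so
\[
\E\{\F(Q')-\F(\VB)\}=\mathrm{Ent}(z_{\mathcal J}).
\]
By Markov's inequality, $\F(Q')\le(B_0+1)sL$ outside a set of values of $z_{\mathcal J}$ of probability at most $C/\sqrt s$.

For such a $Q'$, Lemma \ref{l:risk} applies. Define $\bar\theta$, $W_j$ and $A_j$ relative to $Q'$. Then \eqref{eq:W} and \eqref{eq:Xi} still hold, and now $A_j\le\sqrt s$ for all $j$. Consequently,
\[
\operatorname{Var}_{Q'}\sum_jW_j\le C\sum_j\E_{Q'}(A_j^2+z_j)\le Cs^{3/2}.
\]
By Chebyshev's inequality, $\sum_jW_j\le Cs$ outside a set of $Q'$-probability at most $C/\sqrt s$. The claim follows from
\begin{equation}\label{eq:l2}
n\|\theta-\theta^\star\|^2\le2n\|\bar\theta-\theta^\star\|^2+\frac{2L}\phi\sum_jW_j\le CsL+\frac{2L}\phi\sum_jW_j .
\end{equation}

\emph{The exact posterior.} This part is essentially Theorem 4.1 of \citet{LGL}, and we include a short proof. We have $\int\LR\,d\Pi\ge e^{-\F(\VB)}\ge G^{-B_0s}$. By \eqref{eq:E}, the posterior mass of $\{|S|>Ks\}$ is at most $G^{B_0s+A_2-A_2Ks/2}\le G^{-s}$. Suppose that $|S|\le Ks$ and $\|X(\theta-\theta^\star)\|^2>\rho sL$ for a large constant $\rho$. Then \eqref{eq:basic} and Lemma \ref{l:var}(a) give $\LR\le G^{1-\rho s/10}$, so this set also has posterior mass at most $G^{-s}$. Assumption \ref{a:design} transfers the bound to $\|\theta-\theta^\star\|$. \qed

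\subsection{Proof of Theorem \ref{t:exp}}
We first show that
\begin{equation}\label{eq:mgf}
\sum_j\E W_je^{tW_j}\le Cse^{Ct}\qquad\text{for }0\le t\le c\log n .
\end{equation}
By \eqref{eq:W} and \eqref{eq:Xi}, $\E W_je^{tW_j}\le C\,\E(A_j+z_j)e^{2tA_j}$. If $J_j\le J_0$, this is at most $C\gamma_je^{2tJ_0}$. If $J_j>J_0$, Lemma \ref{l:coord}(b) shows that $\gamma_j\ge1/2$ and that $A_j\le1$ on $\{z_j=1\}$. The event $\{z_j=0\}$ contributes at most $J_je^{2tJ_j-J_jL/16}\le1$. In both cases the bound is $C\gamma_je^{Ct}$, and \eqref{eq:mgf} follows.

By \eqref{eq:l2}, the inequality $e^x-1\le xe^x$ and Chernoff's bound,
\[
\Te(\rho)\le\VB\Big(\sum_jW_j\ge c\rho s\Big)\le\exp\{-ct\rho s+Ctse^{Ct}\}.
\]
Taking $t$ to be a small multiple of $\log\rho$ proves the first bound.

For independent centered random vectors $\xi_j$ in a Hilbert space and $t>0$, Theorem 3.1 of \citet{Pi} states that
\[
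\P\Big(\Big\|\sum_j\xi_j\Big\|\ge x\Big)\le2\exp\Big\{-tx+\sum_j\E\big(e^{t\|\xi_j\|}-1-t\|\xi_j\|\big)\Big\}.
\]
Take $\xi_j=X_j(\theta_j-\bar\theta_j)/\sqrt L$. The $j$th expectation is at most $t^2e^t\,\E W_je^{tW_j}$. Since $\|X(\bar\theta-\theta^\star)\|^2\le CsL$,
\[
\Tp(\rho)\le2\exp\{-t\sqrt{\rho s}/2+Cst^2e^{Ct}\}.
\]
Put $y=\sqrt{\rho/s}$ and $t=c'\log(1+y)$ with $c'$ small. Then $te^{Ct}\le c'\sqrt{1+y}\log(1+y)\le c'y$, so the exponent is at most $-t\sqrt{\rho s}/4$. The factor $2$ is absorbed because $\psi_s(\rho)\ge\psi_1(\rho_0)$. \qed

\subsection{Proof of Theorem \ref{t:poisson}}
We work with $\beta=\sqrt{n/\Lambda}\,\theta$. On this scale, write the $j$th variational slab as $N(m_j,\Omega_j)$, and put
\[
y_j=\gamma_jm_j,\qquad \delta=y-\beta^\star,\qquad M_k=\sum_{j\in\mathcal C_k}y_j .
\]
Define
\[
m_0=\sqrt{\frac{2(1-\omega)}{1-\eta}},\quad a=(1-\eta)m_0,\quad \tau=\lambda m_0,\quad b=(\lambda+t_s)m_0,\quad \bar f=\sqrt{2\eta\omega}.
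\]
Thus $\beta_j^\star=b\e$ for $j\in S_\star$, and $m_0$ is bounded away from zero and infinity. We take $r$ so small that $\eta b\le\bar f\le\min\{a,m_0/4\}$ and $\eta m_0^2\le\omega_0$. One further restriction appears in Lemma \ref{l:cluster}. For a grouped vector $x$, let $\|x\|_{2,1}=\sum_j\|x_j\|$ and
\[
\|x\|_R^2=r\Big\|\sum_jx_j\Big\|^2+r_1\sum_k\Big\|\sum_{j\in\mathcal C_k}x_j\Big\|^2+\eta\|x\|^2 .
\]
This is the quadratic form of the covariance matrix $R$ of a row of $\widetilde X$.

\medskip\noindent\textbf{Step 1: the design and the noise.}
Let $A$ be a standard Gaussian matrix with $n$ rows, and let $w$ be a standard Gaussian vector. For any set $T$, Theorem 9.1.1 of \citet{Ve} states that
\[
\E\sup_{x\in T}\big|\|Ax\|-\sqrt n\|x\|\big|\le C\,\E\sup_{x\in T}|w^\top x| .
\]
Take $T=R^{1/2}\{x:\|x\|_{2,1}\le1\}$. The right side is at most $C(\sqrt d+\sqrt L)\le C\sqrt L$, and the supremum on the left is $1$-Lipschitz in $A$. By Gaussian concentration, with probability tending to one,
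\begin{equation}\label{eq:dev}
\big|\,\|Xx\|/\sqrt n-\|x\|_R\big|\le C\sqrt{L/n}\,\|x\|_{2,1}\qquad\text{for all }x
\end{equation}
holds with $\widetilde X$ in place of $X$. In particular, the columns are rescaled by factors $1+O(\sqrt{L/n})$. Hence $\|X_j-\widetilde X_j\|_{\rm op}\le C\sqrt L$, and \eqref{eq:dev} holds for $X$ as well.

The vectors $g_{(k)}=U_k^\top\varepsilon/\|\varepsilon\|$ and $g_j=Z_j^\top\varepsilon/\|\varepsilon\|$ are independent $N(0,I_d)$, and their largest norm is $O_P(\sqrt L)$. Uniformly in $k$ and $j\in\mathcal C_k$,
\begin{equation}\label{eq:noise}
X_j^\top\varepsilon/\sqrt n=\sqrt r\,g_{(0)}+\sqrt{r_1}\,g_{(k)}+\sqrt\eta\,g_j+o_P(\sqrt L).
\end{equation}
Put $f_j=\sqrt{\eta/\Lambda}\,g_j$ and $\chi_j=(\|g_j\|-\sqrt d)_+$, so that $\P(\chi_j>x)\le e^{-x^2/2}$.

\medskip\noindent\textbf{Step 2: the objective to leading order.}
Call $Q$ \emph{bounded} if, for a fixed large $C$,
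\[
\sum_j\gamma_j(1+\|m_j\|^2+\tr\Omega_j)+\|\delta\|_R^2\le Cs .
\]
A bound on the sum alone gives $\|y\|_{2,1}+\|y\|^2=O(s)$. By Lemma \ref{l:risk} and \eqref{eq:dev}, $\VB$ is therefore bounded with probability tending to one. All remainders below are uniform over bounded $Q$.

We expand $v(Q)$ using \eqref{eq:bv}, \eqref{eq:dev} and \eqref{eq:noise}. The error in \eqref{eq:dev} at $x=\delta$ is $O(s\sqrt{L/n})=o(\sqrt s)$. The vectors $g_{(k)}$ contribute at most $2\Lambda^{-1/2}(\sum_{k\ge0}\|g_{(k)}\|^2)^{1/2}\|\delta\|_R=O_P(s\sqrt{d/\Lambda})$, which is $o_P(s)$ because $d=o(L)$. Also $\sum_jf_j^\top\beta_j^\star=o_P(s)$. Hence
\begin{equation}\label{eq:v}
\frac{v(Q)-v_0}\Lambda=\|\delta\|_R^2+\sum_j\big\{\gamma_j(1-\gamma_j)\|m_j\|^2+\gamma_j\tr\Omega_j-2f_j^\top y_j\big\}+o_P(s).
\end{equation}
The right side is $O_P(s)$. By Lemma \ref{l:var}(c), $\Psi(v(Q))-\Psi(v_0)=\{v(Q)-v_0\}/2+o_P(sL)$.

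For both model priors,
\[
\KL(Q_S\|\pi)=\sum_j\gamma_j(\Lambda_\pi+\log\gamma_j)+O(s).
\]
In the Beta-Binomial case this uses \eqref{eq:bb}, the bounds $-s\le\log k!-k\log s\le k^2/s$, and $\E_Q|S|^2=O(s^2)$.

Finally, \eqref{eq:D} and $\log x\le x/2$ give
\[
D_j\ge\tfrac d2\log n-\log h(0)-\tfrac\Lambda4\tr\Omega_j-Cd .
\]
If $m_j=m_0\e$ and $\Omega_j=I/\Lambda$, then $D_j\le\frac d2\log n-\log h(1)\le\frac d2\log n-\log h(0)+Cd$.

We insert these estimates in \eqref{eq:F} and expand $\|\delta\|_R^2$ around $M_k=\tau\e$, using $(b-\tau)(rs+r_1)=a$. For a number $\F_0$ that does not depend on $Q$, this gives
\begin{equation}\label{eq:lead}
\{\F(Q)-\F_0\}/\Lambda\ge\Phi(Q)+\tfrac14\sum_j\gamma_j\tr\Omega_j-o_P(s),
\end{equation}
where
\begin{align*}
\Phi(Q)&=\frac r2\Big\|\sum_k(M_k-\tau\e)\Big\|^2+\frac{r_1}2\sum_k\|M_k-\tau\e\|^2+\sum_j\varphi_j,\\
\varphi_j&=\gamma_j+\frac{\gamma_j\log\gamma_j}\Lambda+\frac12\gamma_j(1-\gamma_j)\|m_j\|^2+\frac\eta2\|y_j\|^2-(a\e+f_j+\eta\beta_j^\star)^\top y_j .
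\end{align*}
If $m_j=m_0\e$ and $\Omega_j=I/\Lambda$ for all $j$, with $v$ and $\kappa_j$ optimal, the left side of \eqref{eq:lead} equals $\Phi(Q)+o_P(s)$.

\medskip\noindent\textbf{Step 3: a diffuse trial distribution.}
Let $\mathcal A_k=\{j\in\mathcal C_k\setminus S_\star:\e^\top f_j\ge\eta m_0\}$. Its size is binomial with mean $\exp\{\Lambda(\omega-\eta m_0^2/2-o(1))\}\ge G^{c}$. By Chernoff's bound, with probability tending to one, every $|\mathcal A_k|$ is at least half of its mean.

Let $Q_1$ have $\gamma_j=\lambda/|\mathcal A_k|$ on $\mathcal A_k$ and $\gamma_j=0$ elsewhere, with $m_j=m_0\e$ and $\Omega_j=I/\Lambda$. Then $M_k=\tau\e$, so $Q_1$ is bounded. Since $a+\eta m_0=m_0$,
\[
\Phi(Q_1)\le\lambda s\Big\{1-\omega+\frac{\eta m_0^2}2+\frac{m_0^2}2-m_0^2+o(1)\Big\}=o(s).
\]
As $\F(\VB)\le\F(Q_1)$, the parameters of $\VB$ satisfy
\begin{equation}\label{eq:small}
\Phi(\VB)+\tfrac14\sum_j\gamma_j\tr\Omega_j\le o_P(s).
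\end{equation}

\medskip\noindent\textbf{Step 4: a lower bound for $\Phi$.}
Fix any sequence $\gamma_0\to0$ with $\log(1/\gamma_0)=o(L)$. Call a group \emph{light} if $\gamma_j\le\gamma_0$ and \emph{heavy} otherwise.

For light groups, let $\varpi_j=(s/G)\exp\{(1-L^{-1/2})\chi_j^2/2\}$. Then $\E\sum_j\varpi_j\le s\sqrt L$ and $\max_j\chi_j^2=O_P(L)$. The inequality $\gamma\log\gamma\ge\gamma\log\varpi-\varpi$ gives
\[
\sum_{\rm light}\frac{\gamma_j\log\gamma_j}\Lambda\ge\sum_{\rm light}\gamma_j\Big(\frac{\chi_j^2}{2\Lambda}-\omega\Big)-o_P(s).
\]
Moreover,
\[
f_j^\top m_j\le\sqrt{d/\Lambda}\,\|m_j\|+\frac{\chi_j^2}{2\Lambda}+\frac\eta2\|m_j\|^2 .
\]
The sum of $\gamma_j^2\|m_j\|^2$ over light groups is $O(\gamma_0s)$. The sum of $\|y_j\|$ over light groups in $S_\star$ is $O(\sqrt{\gamma_0}\,s)$, by the Cauchy--Schwarz inequality. Since $1-\omega=(1-\eta)m_0^2/2$, we obtain
\begin{equation}\label{eq:light}
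\sum_{\rm light}\varphi_j\ge\frac{1-\eta}2\sum_{\rm light}\gamma_j\|m_j-m_0\e\|^2-o_P(s).
\end{equation}

For heavy groups, the terms $\gamma_j\log\gamma_j/\Lambda$ sum to $o(s)$. Put $\chi_j'=(\chi_j-\sqrt{2\log(G/s)})_+$ for $j\notin S_\star$, and $\chi_j'=\chi_j$ for $j\in S_\star$. Then $\E\sum_j\chi_j'^2\le4s$, and $\|f_j\|+\eta\|\beta_j^\star\|\le\bar f+(\sqrt d+\chi_j')/\sqrt\Lambda$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:clip}
\sum_j\big(\|f_j\|+\eta\|\beta_j^\star\|-\bar f\big)_+\|y_j\|=o_P(s).
\end{equation}
Let $\Gamma_k$, $H_k$ and $V_k$ be the sums of $\gamma_j$, $y_j$ and $\gamma_j(1-\gamma_j)\|m_j\|^2$ over the heavy groups of $\mathcal C_k$. Combining \eqref{eq:light} and \eqref{eq:clip},
\begin{equation}\label{eq:PhiB}
\Phi(Q)\ge\frac r2\Big\|\sum_k(M_k-\tau\e)\Big\|^2+\sum_k\mathcal B_k-o_P(s),
\end{equation}
where, with sums restricted to $\mathcal C_k$,
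\begin{align*}
\mathcal B_k={}&\frac{r_1}2\|M_k-\tau\e\|^2+\frac{1-\eta}2\sum_{\rm light}\gamma_j\|m_j-m_0\e\|^2-a\e^\top H_k\\
&+\Gamma_k+\frac{V_k}2+\sum_{\rm heavy}\Big(\frac\eta2\|y_j\|^2-\bar f\|y_j\|\Big).
\end{align*}

\begin{lemma}\label{l:cluster}
If $r$ is small enough, there is $c>0$ such that $\mathcal B_k\ge c\,\Gamma_k$ for all values of the $\gamma_j$ and $m_j$.
\end{lemma}
\begin{proof}
Drop the index $k$. The case $\Gamma=0$ is trivial, so let $p=\min\{1,\Gamma\}>0$. Put $\bar a=a+\bar f$ and
\[
w=(1-p)a\e-p\bar fH/\|H\|\qquad(0/0=0).
\]
Then $\|w\|\le a$ and $\|a\e-w\|\le p\bar a$. Since $\|m-m_0\e\|^2\ge2m_0(\|m\|-\e^\top m)$, the second term of $\mathcal B$ is at least
\[
a\|M-H\|-a\e^\top(M-H)\ge(w-a\e)^\top(M-H).
\]
The first term is at least $(a\e-w)^\top(M-\tau\e)-\|a\e-w\|^2/(2r_1)$. The first three terms therefore sum to at least
\[
-w^\top H-p\bar a\tau-\frac{p^2\bar a^2}{2r_1}\ge\bar f\|H\|-(1-p)\bar a\|H\|-p\bar a\tau-\frac{p^2\bar a^2}{2r_1}.
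\]
The random vector $\sum_{\rm heavy}z_jm_j$ has mean $H$ and total variance $V$, and it is nonzero with probability at most $p$. By the Cauchy--Schwarz inequality, $\|H\|^2\le p(V+\|H\|^2)$. Hence
\[
\frac{r_1}2V-(1-p)\bar a\|H\|\ge(1-p)\Big(\frac{r_1\|H\|^2}{2p}-\bar a\|H\|\Big)\ge-\frac{p(1-p)\bar a^2}{2r_1}.
\]
Put $\Upsilon=\bar a\tau+\bar a^2/(2r_1)$. As $1-r_1\ge r$, we conclude that
\begin{equation}\label{eq:B}
\mathcal B\ge\Gamma-p\Upsilon+\frac r2V+\bar f\|H\|+\sum_{\rm heavy}\Big(\frac\eta2\|y_j\|^2-\bar f\|y_j\|\Big).
\end{equation}

Call a heavy group \emph{solid} if $\gamma_j>1-r$. Since $\bar f^2\le2r^3$, every other heavy group satisfies
\begin{equation}\label{eq:amgm}
2\bar f\|y_j\|\le\frac r2\gamma_j(1-\gamma_j)\|m_j\|^2+\frac{2\bar f^2\gamma_j}{r(1-\gamma_j)}\le\frac r2\gamma_j(1-\gamma_j)\|m_j\|^2+4r\gamma_j .
\end{equation}
If at most one group is solid, then $\sum_{\rm heavy}\|y_j\|\le\|H\|+2\sum_{\text{heavy, not solid}}\|y_j\|$. By \eqref{eq:B} and \eqref{eq:amgm},
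\[
\mathcal B\ge(1-\Upsilon-4r)\Gamma .
\]
If at least two groups are solid, then $p\le\Gamma/\{2(1-r)\}$. Each solid group satisfies $\frac\eta2\|y_j\|^2-\bar f\|y_j\|\ge-\omega\ge-\omega\gamma_j/(1-r)$. Hence
\[
\mathcal B\ge\Big(1-\frac{\omega+\Upsilon/2}{1-r}-4r\Big)\Gamma .
\]
As $r\to0$, we have $\Upsilon-(1-\omega)(1+2\lambda)\to0$, uniformly in $\omega\in[\omega_0,1/u]$ and $\eta\le r^3$. Since $2\lambda\le\omega_0$, the limits of the two coefficients of $\Gamma$ are at least $\omega_0^2$ and $(1-1/u)(1-\omega_0)/2$, respectively. Both are positive.
\end{proof}

\noindent\textbf{Step 5: the structure of the optimum.}
From now on, all parameters and expectations refer to $\VB$. By \eqref{eq:small}, \eqref{eq:PhiB} and Lemma \ref{l:cluster}, $\sum_k\Gamma_k=o_P(s)$. The Cauchy--Schwarz inequality gives $\sum_{\rm heavy}\|y_j\|=o_P(s)$, so the possibly negative terms of $\sum_k\mathcal B_k$ are $o_P(s)$. By \eqref{eq:small} and \eqref{eq:PhiB} again, every nonnegative term is $o_P(s)$ as well. Using $\gamma(1-\gamma)+\eta\gamma^2\ge\eta\gamma$ for the heavy groups, we obtain
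\begin{gather}
\sum_j\E\|\beta_j-m_0z_j\e\|^2=\sum_j\gamma_j\big(\|m_j-m_0\e\|^2+\tr\Omega_j\big)=o_P(s),\label{eq:s1}\\
\Big\|\sum_k(M_k-\tau\e)\Big\|^2+\sum_k\|M_k-\tau\e\|^2=o_P(s).\label{eq:s2}
\end{gather}
Let $\lambda_k=\E N_k$. Then $m_0|\lambda_k-\lambda|\le\|M_k-\tau\e\|+\sum_{\mathcal C_k}\gamma_j\|m_j-m_0\e\|$. Together with $\sum_k\Gamma_k=o_P(s)$ and $\gamma_0\to0$, this gives
\begin{equation}\label{eq:s3}
\sum_k|\lambda_k-\lambda|+\sum_j\gamma_j^2+\sum_{j\in S_\star}\gamma_j=o_P(s).
\end{equation}
By the inequality of \citet{LC}, the total variation distance between the law of $N_k$ and $\mathrm{Poisson}(\lambda)$ is at most $\sum_{\mathcal C_k}\gamma_j^2+|\lambda_k-\lambda|$. The first three claims of the theorem follow.

\medskip\noindent\textbf{Step 6: the limit laws.}
In this step, remainders are small in $\VB$-probability, in probability over the data. Let $\Delta=\beta-\beta^\star$. By \eqref{eq:s1} and \eqref{eq:s3},
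\[
\|\Delta\|^2=m_0^2\{|S|+s(\lambda+t_s)^2\}+o(s).
\]
Write $\sum_{\mathcal C_k}\Delta_j=m_0(N_k-\lambda_k-t_s)\e+E_k$. Here $E_k$ is $M_k-\tau\e$ plus the centered version of $\sum_{\mathcal C_k}(\beta_j-m_0z_j\e)$. By independence, \eqref{eq:s1} and \eqref{eq:s2}, both $\E\sum_k\|E_k\|^2$ and $\E\|\sum_kE_k\|^2$ are $o_P(s)$. Also $\E\|\Delta\|_{2,1}$ and $\E\|X\Delta\|^2/n$ are $O(s)$. Hence \eqref{eq:dev} gives
\begin{align*}
\frac{\|X(\theta-\theta^\star)\|^2}{n\vartheta^2}={}&r\Big\{\sum_k(N_k-\lambda_k-t_s)\Big\}^2+r_1\sum_k(N_k-\lambda_k-t_s)^2\\
&+\eta\{|S|+s(\lambda+t_s)^2\}+o(s).
\end{align*}
The $N_k$ are independent, so the limits in (a) follow.

For the last claim in (a), let $Q_\emptyset$ be the exact posterior conditioned on $S=\emptyset$. It belongs to the family, it is bounded because $s$ is fixed, and $\Phi(Q_\emptyset)\ge r_1\tau^2/2$. By Steps 2 and 3,
\[
-\log\Pi(S=\emptyset\mid X,Y)=\KL(Q_\emptyset\|\Pi(\cdot\mid X,Y))\ge\F(Q_\emptyset)-\F(Q_1)\ge cL
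\]
with probability tending to one.

Now let $s\to\infty$. Then $st_s=O(1)$ and $\operatorname{Var}|S|=\lambda s+o_P(s)$. By Lindeberg's theorem, the first term divided by $s$ converges in law to $r\lambda\chi_1^2$. For the second term, note that $s^{-1}\sum_k\operatorname{Var}N_k\to\lambda$. The clusters with $\lambda_k>1$ are negligible, since their $\lambda_k$ sum to at most $2\sum_k|\lambda_k-\lambda|$. In the other clusters, $N_k$ has a bounded fourth moment. By Chebyshev's inequality, the second term divided by $s$ tends to $r_1\lambda$. Finally $|S|/s\to\lambda$, and (b) follows. \qed

\subsection{Proof of Theorem \ref{t:lower}}
Write $\rho=\rho_n$, and take $\gamma_0=1/(\rho L)$ in the preceding proof. Let $\beta'$ be an independent copy of $\beta$ under $\VB$. Let $N$ count the light groups $j\notin S_\star$ with $\|\beta_j-m_0\e\|\le m_0/2$ and $\beta_j'=0$. Probabilities below are conditional on the data.

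The variable $N$ is a sum of independent indicators, each with mean at most $\gamma_0$. By Step 5 and Markov's inequality, $\E N=\lambda s+o_P(s)$. Summing over ordered $k$-tuples of distinct groups shows that, with probability tending to one,
\begin{equation}\label{eq:N}
\P(N=k)\ge e^{-2\E N}\frac{(\E N-k\gamma_0)^k}{k!}\ge e^{-2s}\Big(\frac{\lambda s}{2k}\Big)^k\qquad\text{for }1\le k\le\frac{\lambda s}{4\gamma_0}.
\end{equation}

\emph{Model size and estimation.} If $N\ge k$, then $|S\setminus S_\star|\ge k$ and $\|\theta-\theta^\star\|^2\ge k\vartheta^2/4$. Taking $k=\lceil C\rho s\rceil$ in \eqref{eq:N} proves the first bound.

\emph{Prediction.} Let $\bar u=U_0\e/\|U_0\e\|$ and $w_j=X_j^\top\bar u/\sqrt n$. Given $U_0\e$, the vector $\widetilde X_j^\top\bar u$ is Gaussian with mean $\sqrt r\,\|U_0\e\|\e$ and covariance at most $I_d$. Hence $\max_j\|w_j-\sqrt r\,\e\|=o_P(1)$. Projecting on $\bar u$ and using the triangle inequality,
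\[
2\Tp(\rho)\ge\P\Big(\Big|\sum_jw_j^\top(\beta_j-\beta_j')\Big|>2\sqrt{\rho sL/\Lambda}\Big).
\]
The summands are independent and symmetric, so we may multiply them by independent random signs $\zeta_j$. Each group counted by $N$ gives a summand of absolute value at least $\sqrt r\,m_0/4$.

The contraction principle \citep[Theorem 4.4]{LT} states that $\P(|\sum\zeta_jc_jx_j|>t)\le2\P(|\sum\zeta_jx_j|>t)$ whenever all $|c_j|\le1$. We apply it conditionally on $(\beta,\beta')$, together with the binomial bound $\P(\zeta_1+\dots+\zeta_k\ge x)\ge ce^{-Cx^2/k}$ for $0\le x\le k$. With $x$ a large multiple of $\sqrt{\rho s}$, we get
\[
\Tp(\rho)\ge c\,\P(N\ge k)\,e^{-Cx^2/k}\qquad\text{for every integer }k\ge x .
\]
If $x\le\lambda s/4$, take $k=\lceil\lambda s/4\rceil$. The Paley--Zygmund inequality gives $\P(N\ge k)\ge c$, so $\Tp(\rho)\ge ce^{-C\rho}$, and $\rho\asymp\psi_s(\rho)$ in this range. If $x>\lambda s/4$, take $k=\lceil x\rceil$. Then $\rho/s\ge c$, and \eqref{eq:N} gives $\Tp(\rho)\ge ce^{-C\psi_s(\rho)}$. The prefactor is absorbed because $\psi_s(\rho)\ge\psi_1(2)>1$.

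\emph{Variance.} By \eqref{eq:v}, \eqref{eq:clip}, \eqref{eq:s1} and \eqref{eq:s3},
\[
\{v(\VB)-v_0\}/\Lambda\ge\lambda sm_0^2-2\bar f\lambda sm_0-o_P(s)\ge\lambda sm_0^2/2-o_P(s).
\]
By passing to subsequences, we may assume that $\sqrt n\,\epsilon_n^2$ either diverges or is bounded. In the first case, Lemma \ref{l:var}(b) gives $\VB(\sigma^2>1+c\epsilon_n^2)\to1$ in probability, while $\delta_n=o(\epsilon_n^2)$. In the second case $\delta_n=o(n^{-1/2})$, and the claim follows from $q_v\le C\sqrt n\,g$. \qed

\end{document}
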